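# The cost of a descent step in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steepest descent method for a map $F:\mathbb R^n\to\mathbb R^m$, ordered by a cone $K$, evaluates a whole Jacobian, that is, $m$ gradients, at every iteration. We show that most of them are unnecessary. Suppose that the Jacobian is Lipschitz continuous and that some scalarization is bounded below, and let $N=L\Delta/\varepsilon^2$ be the usual iteration bound. For every closed convex pointed cone with nonempty interior, we implement the inexact method of Graña Drummond and Svaiter so that it reaches an $\varepsilon$-critical point with $O(m+\sqrt m\,N)$ products of the Jacobian, or its transpose, with a vector. Every step remains a descent step.

For the Lorentz cone this is optimal up to a factor $O(\log^4N)$ among deterministic methods that take gradients only at $K$-nonincreasing iterates, provided $N\ge m$ and $m,n$ are large. For the nonnegative orthant and known $L$, the factor $\sqrt m$ can be reduced to $m^{2/5}\log^4m$, and the lower bound holds with $m^{1/4}$ in place of $\sqrt m$. These bounds count derivative evaluations, not arithmetic.

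*Keywords:* Vector optimization; Steepest descent; Oracle complexity; Broyden update; Lorentz cone

## 1. Introduction

A descent method for multicriteria optimization improves all the objectives at each step, and needs no weights to be chosen in advance. Fliege and Svaiter [6] proposed such a method for the componentwise order. Graña Drummond and Svaiter [8] extended it to the order induced by a general cone $K\subset\mathbb R^m$. Under a Lipschitz condition, $O(\varepsilon^{-2})$ iterations give an $\varepsilon$-critical point, as in the scalar case; see [7] for the componentwise order.

The iterations, however, are expensive. By automatic differentiation, a product $JF(x)^tw$ or $JF(x)u$ costs a small multiple of one evaluation of $F$ [9]. A step of the weighting method needs one such product. The steepest descent subproblem is written in terms of the whole Jacobian, which takes $m$ of them when $n\ge m$.

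This overhead has received much attention in multi-task learning. The remedies exploit the architecture of the model [19], sample the objectives [15], or update the weights occasionally or from function values [14,16,22]. For a general $F$ they do not guarantee that every step decreases every objective. One can also treat the subproblem as a matrix game and solve it by products alone. For the componentwise order, Karmarkar, O'Carroll and Sidford [11,12] do this with about $(G/\varepsilon)^{2/3}$ products, where $G$ bounds the gradients, matching a lower bound of Kornowski and Shamir [13]. Doing so at every iterate worsens the dependence on $\varepsilon$.

Approximate directions are allowed in [8], and Section 5 of that paper suggests bringing descent and scalarization closer together. Our purpose is to find out how close their costs can be. We assume that the scalarizations have $L$-Lipschitz gradients and that they cannot all be decreased by more than $\Delta$, and we put $N=L\Delta/\varepsilon^2$. No convexity is assumed.

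We first show that, for every cone, the method of [8] can be run with $O(m+\sqrt m\,N)$ products instead of $O(m+mN)$. We know of no earlier implementation that keeps descent and the order $\varepsilon^{-2}$ at a cost per iteration sublinear in $m$.

We then prove that the square root is a feature of the problem. For the Lorentz cone, with $N\ge m$ and $m,n$ large, every deterministic descent method needs $\Omega(\sqrt m\,N/\log^4N)$ gradients. The method may use any memory, directions and steplengths, and may evaluate $F$ and its directional derivatives anywhere. It must take gradients only at its iterates.

General cones were motivated in [8] by orders which are not lattices. Such orders can be strictly more expensive than the Paretian one. Indeed, for the orthant with known $L$, we show that the exponent of $m$ lies between $1/4$ and $2/5$.

Several ingredients are borrowed. Our inner iteration is of the extragradient type in [18,20,21]. The principle that a failed step should improve a stored model of the matrix is that of [11], and the updates are Broyden's [3]. Section 5 adapts the multi-point scheme of [12]. A square-root saving from stale derivatives also occurs for Hessians in [5]. The lower bound uses resisting oracles and chains of hidden coordinates, as in [4,17], and a local smoothing of a minimum, in the spirit of [10]. What is new is the amortization along a descent sequence for an arbitrary cone, and a lower bound that derives its strength from the descent requirement.

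Section 2 fixes the notation and reduces the method to a sequence of matrix games. Section 3 describes how we solve them, and Section 4 counts the products. Section 5 treats the orthant. Sections 6 and 7 contain the lower bounds, and Section 8 some closing comments.

## 2. Basic definitions

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and write $y\preccurlyeq_Ky'$ if $y'-y\in K$. As in [8], fix a compact set $C$, not containing $0$, whose convex hull $W$ generates the positive polar cone $K^*$. Put
$$\varphi(y)=\max_{w\in C}\langle w,y\rangle .$$
The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. For a continuously differentiable $F:\mathbb R^n\to\mathbb R^m$, let
$$\theta(x)=\min_{w\in W}\|JF(x)^tw\|=-\min_{\|u\|\le1}\varphi(JF(x)u).\tag{1}$$
By [8, Section 5], this is the norm of the $K$-steepest descent direction, and it vanishes exactly at $K$-critical points. We call $x$ *$\varepsilon$-critical* if $\theta(x)\le\varepsilon$. A vector $v$ is a *$\sigma$-approximate $K$-steepest descent direction* [8, Definition 3.4] if
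$$\varphi(JF(x)v)+\tfrac12\|v\|^2\le-\tfrac12(1-\sigma)\theta(x)^2 .$$

Given a starting point $x^0$, our assumptions are the following.

**H1.** $\|(JF(x)-JF(x'))^tw\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$ and $w\in C$.

**H2.** $\varphi(F(x)-F(x^0))\ge-\Delta$ for all $x\in\mathbb R^n$.

Assumption H2 holds for some $\Delta$ as soon as one function $\langle w,F\rangle$, $w\in W$, is bounded below. This $w$ need not be known. We always write $N=L\Delta/\varepsilon^2$.

Since the stepsizes in [8] are at most $1$, we take $L\ge1$ in Sections 2–5. If $L$ is known, dividing $F$ and $\varepsilon$ by $L$ gives $L=1$ without changing $N$.

A *product* is an evaluation of $JF(x)u$ or of $JF(x)^tw$. The latter is the gradient of $\langle w,F\rangle$.

Let $Z=\{u\in\mathbb R^n:\|u\|\le1\}\times W$. With an $m\times n$ matrix $J$ we associate the skew-symmetric operator $\widehat J(u,w)=(J^tw,-Ju)$. The *gap* of $y=(u,w)\in Z$ is
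$$\operatorname{gap}_J(y)=\varphi(Ju)+\|J^tw\|=\max_{p\in Z}\langle\widehat Jy,y-p\rangle .\tag{2}$$
Note that $\langle\widehat Jy,y-p\rangle=-\langle\widehat Jy,p\rangle$ is linear in $y$.

**Algorithm 1.**

1. Choose $\beta,\sigma\in(0,1)$ and $\varepsilon>0$. Set $\eta=\sigma\varepsilon/2$ and $k=0$.
2. For $J=JF(x^k)$, find $(u,w)\in Z$ with gap at most $\eta$, together with $Ju$ and $J^tw$.
3. If $\|J^tw\|\le\varepsilon$, stop. Otherwise set $\gamma_k=-\varphi(Ju)$ and $v^k=\gamma_ku$.
4. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $F(x^k+tv^k)\preccurlyeq_KF(x^k)+\beta tJv^k$.
5. Set $x^{k+1}=x^k+t_kv^k$, increase $k$ and go to 2.

The next result shows that this is an instance of [8, Algorithm 2], stopped at tolerance $\varepsilon$.

**Proposition 2.1.** *Each $v^k$ is a $\sigma$-approximate $K$-steepest descent direction. Under* H1 *and* H2*, with $L\ge1$, Algorithm 1 stops at an $\varepsilon$-critical point after at most $4N/(\beta(1-\beta))$ steps, and*
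$$\Gamma:=\sum_k\|x^{k+1}-x^k\|\le\frac{2\Delta}{\beta\varepsilon}.$$

**Proof.** If the algorithm does not stop at $x^k$, then
$$\gamma_k\ge\|J^tw\|-\eta\ge(1-\sigma/2)\|J^tw\|\ge(1-\sigma/2)\max\{\theta(x^k),\varepsilon\}.$$
Moreover $\varphi(Jv^k)=-\gamma_k^2$ and $\|v^k\|\le\gamma_k$. As $(1-\sigma/2)^2\ge1-\sigma$, the first assertion follows.

By H1, for $w\in C$,
$$\langle w,F(x^k+tv^k)-F(x^k)-\beta tJv^k\rangle\le-t\gamma_k^2(1-\beta-Lt/2),$$
so $t_k\ge(1-\beta)/L$. Step $k$ decreases every $\langle w,F\rangle$, $w\in C$, by at least $\beta t_k\gamma_k^2$. Hence $\beta\sum t_k\gamma_k^2\le\Delta$, by H2. Both bounds now follow from $\gamma_k\ge\varepsilon/2$. The last iterate is $\varepsilon$-critical by (1). $\square$

For fixed $\beta$, each line search uses $O(1+\log L)$ values of $F$ and no new products. It remains to implement step 2.

## 3. Tracking the Jacobian

An invertible change of coordinates in $\mathbb R^m$, together with the dual change in $C$, preserves all scalarizations. It therefore affects neither Algorithm 1 nor our assumptions. We use this freedom as follows.

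**Lemma 3.1.** *There are coordinates, depending only on $C$, in which $\|w\|\le1$ on $W$ and* H1 *implies*
$$\|JF(x)-JF(x')\|_F\le\sqrt m\,L\|x-x'\|.\tag{3}$$

**Proof.** Since $K$ is pointed, $\operatorname{conv}(C\cup-C)$ is a symmetric convex body. Choose coordinates in which the ellipsoid of least volume containing it is the unit ball. By John's theorem (see [1]), the body contains unit vectors $w_i$ such that $\sum c_iw_iw_i^t$ is the identity, where $c_i>0$ and $\sum c_i=m$. For any $m\times n$ matrix $E$,
$$\|E\|_F^2=\sum c_i\|E^tw_i\|^2\le m\max_{w\in C}\|E^tw\|^2.\qquad\square$$

We work in these coordinates. Put $q=\lceil\sqrt m\,\rceil$ and $\lambda=q\eta$. Throughout Algorithm 1 we store a matrix $B$, initially $JF(x^0)$, and carry it from each iterate to the next. At the current iterate write $J=JF(x^k)$ and $E=J-B$. A product with $E$ costs one product with $J$.

**Algorithm 2** (step 2 of Algorithm 1). Set $z=0$ and repeat the following pass until $q$ points have been accepted.

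1. Find $y\in Z$ such that
$$\langle\widehat By+\widehat Ez+\lambda(y-z),\,y-p\rangle\le0\quad\text{for all }p\in Z.\tag{4}$$
2. Compute $r=\widehat E(y-z)$. If $\|r\|\le\lambda\|y-z\|$, *accept* $y$ and replace $z$ by $y-r/\lambda$.
3. Otherwise *reject* $y$, and write $y-z=(a,b)\in\mathbb R^n\times\mathbb R^m$. If $\|Ea\|>\lambda\|a\|$, add $Eaa^t/\|a\|^2$ to $B$. If not, add $bb^tE/\|b\|^2$ to $B$. After every $m$th rejection, counted from the start of Algorithm 1, evaluate $J$ in full and set $B=J$.

Return the mean of the accepted points.

Problem (4) is a strongly monotone affine variational inequality, so it has a unique solution. Once $\widehat Jz$ is known, it involves only stored data. A pass thus uses at most four products, those in $\widehat Jz$ and $\widehat Jy$, apart from the full evaluations. The products of the returned point are means of known ones.

**Lemma 3.2.** *Each rank-one update decreases $\|E\|_F^2$ by more than $\lambda^2$. Algorithm 2 terminates and returns a point with gap at most $\eta$.*

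**Proof.** At a rejection,
$$\|Ea\|^2+\|E^tb\|^2>\lambda^2(\|a\|^2+\|b\|^2).$$
Hence $\|E^tb\|>\lambda\|b\|$ whenever the second update is used. The two updates decrease $\|E\|_F^2$ by $\|Ea\|^2/\|a\|^2$ and $\|E^tb\|^2/\|b\|^2$, respectively. This proves the first assertion, and termination follows.

Let $y$ be accepted and $z^+=y-r/\lambda$. Since $\widehat By+\widehat Ez=\widehat Jy-r$, inequality (4) gives
$$\begin{aligned}\langle\widehat Jy,y-p\rangle&\le\lambda\langle z-z^+,y-p\rangle\\&=\tfrac\lambda2\big(\|z-p\|^2-\|z^+-p\|^2+\|z^+-y\|^2-\|z-y\|^2\big)\\&\le\tfrac\lambda2\big(\|z-p\|^2-\|z^+-p\|^2\big).\end{aligned}$$
Add these inequalities over the accepted points and use $\|p\|^2\le2$. By (2), the gap of the mean is at most $\lambda/q=\eta$. $\square$

## 4. Complexity analysis: the general case

Rejections remove error from $B$, and error is created only when the iterate moves. This bounds their total number.

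**Lemma 4.1.** *Under* H1*, the number $R$ of rejections in the whole run is at most $m(1+L\Gamma/\lambda)$.*

**Proof.** Consider the period between two consecutive full evaluations of the Jacobian. Let $j$ be the number of rejections so far in the period, and put
$$\Psi=(\|E\|_F^2+j\lambda^2)^{1/2}.$$
Initially $\Psi=0$. By Lemma 3.2, a rejection does not increase $\Psi$. By (3), passing from $x^k$ to $x^{k+1}$ increases it by at most $\sqrt m\,L\|x^{k+1}-x^k\|$.

At the end of the period $j=m$, so $\Psi\ge\sqrt m\,\lambda$. The steps made in the period therefore have total length at least $\lambda/L$. There are at most $L\Gamma/\lambda$ complete periods, followed by fewer than $m$ rejections. $\square$

**Theorem 4.2.** *Let $K$ and $C$ be as in Section 2, and assume* H1 *and* H2 *with $L\ge1$. Algorithm 1, implemented by Algorithm 2, generates iterates with $K$-decreasing values and stops at an $\varepsilon$-critical point after at most*
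$$14m+\frac{52}{\sigma\beta(1-\beta)}\,\sqrt m\,N$$
*products. It does not use the values of $L$ and $\Delta$.*

**Proof.** Let $\bar k$ be the number of steps. The first Jacobian costs $m$ products, and the later ones cost at most $R$ altogether. There are $q(\bar k+1)+R$ passes, so the total is at most $m+4q(\bar k+1)+5R$. By Proposition 2.1 and Lemma 4.1,
$$\bar k\le\frac{4N}{\beta(1-\beta)},\qquad R\le m+\frac{4\sqrt m\,N}{\beta\sigma}.$$
Since $q\le2\sqrt m$, the bound follows. $\square$

## 5. Complexity analysis: the Paretian case

In this section $m\ge2$, $K=\mathbb R^m_+$ and $C$ is the canonical basis, so $W$ is the unit simplex. Suppose we know a matrix $B$ such that the rows of $E=J-B$ have norm at most $T$, where $T\ge\eta$. We will solve the game with about $(T/\eta)^{2/3}$ products. For $B=0$ this is [12, Theorem 1.2]. We need a bound independent of the size of $B$, so we give a variant of that method with a complete proof.

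For $z=(u,w)$ and $z'=(u',w')$ in $Z$, with $w>0$, let
$$V(z',z)=\tfrac12\|u'-u\|^2+\sum_iw_i'\ln(w_i'/w_i)\ \ge\ \tfrac12\|u'-u\|^2+\|\sqrt{w'}-\sqrt w\|^2,\tag{5}$$
where square roots are taken componentwise. Let $P_\lambda(c,a)$ be the minimizer of $\langle a,\cdot\rangle+\lambda V(\cdot,c)$ on $Z$. The point $z=P_\lambda(c,a)$ has positive weights, and its optimality condition reads
$$\langle a,z-p\rangle\le\lambda\big(V(p,c)-V(p,z)-V(z,c)\big),\qquad p\in Z.\tag{6}$$

Put $r=(T/\eta)^{2/3}$ and $\nu=r\eta$, so that $T^2/\nu^2=r$. Define
$$\Omega=(h+1)(1+\ln m),\qquad Q=\lceil16\,\Omega r\rceil,$$
where $h$ is the least positive integer for which $2^h\ge Q$. Let $\omega_0,\dots,\omega_h$ be proportional to $2^{-j}$ with sum $1$. Then $2^{-j-1}\le\omega_j\le2^{-j}$. The components of $y\in Z$ are denoted by $u_y,w_y$.

**Algorithm 3.** For $t\le0$ let $z_t=(0,(1/m,\dots,1/m))$. For $t=1,\dots,Q$ do the following.

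1. Let $c=c_t$ minimize $\sum_j\omega_jV(\cdot,z_{t-2^j})$ on $Z$.
2. Let $y$ solve $y=P_\lambda(c,\widehat By+\widehat Ec)$, where $\lambda$ is the least number $\ge14\nu$ for which $V(y,c)\le1/r$. Put $z=P_\lambda(c,\widehat Jy)$.
3. If $a=u_y-u_c$ or $a=u_y-u_z$ satisfies $\sum_i(w_c)_i(Ea)_i^2>\nu^2\|a\|^2$, add $Eaa^t/\|a\|^2$ to $B$ and return to 2. Otherwise set $(y_t,z_t,\lambda_t)=(y,z,\lambda)$.

Return the mean of the $y_t$ with weights proportional to $1/\lambda_t$.

The equation in step 2 defines the saddle point of a strongly convex–concave function. Its solution is unique, is continuous in $\lambda$, and tends to $c$ as $\lambda\to\infty$. Hence either $\lambda=14\nu$ or $V(y,c)=1/r$. The search for $\lambda$ uses only $\widehat Jc$, so each pass uses at most five products. The updates project the rows of $E$, whose norms therefore stay at most $T$.

**Lemma 5.1.** *Algorithm 3 returns a point with gap at most $\eta$ after $O(h^2\Omega r)$ products.*

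**Proof.** An update in round $t$ decreases $\sum_i(w_{c_t})_i\|E_i\|^2$ by more than $\nu^2$, where $E_i$ is the $i$th row. So every round ends.

*One round.* Consider its last pass, and put $s^2=V(y,c)$ and $\bar s^2=V(z,y)$. Apply (6) to $y$ with test point $z$, and to $z$ with test point $p$. Adding,
$$\langle\widehat Jy,y-p\rangle\le\lambda\big(V(p,c)-V(p,z)-s^2-\bar s^2\big)+e,$$
where
$$e=\langle w_y-w_c,E(u_y-u_z)\rangle-\langle w_y-w_z,E(u_y-u_c)\rangle .$$
Write $\|b\|_w^2=\sum_iw_ib_i^2$. For both vectors $a$ of step 3, the bounds $\|Ea\|_\infty\le T\|a\|$ and $sT\le\nu$, together with (5), give
$$\|Ea\|_{w_c}\le\nu\|a\|,\qquad\|Ea\|_{w_y}\le2\nu\|a\|,\qquad\|Ea\|_{w_z}\le(2\nu+\bar sT)\|a\|.$$
By the Cauchy–Schwarz inequality, $|\langle w'-w,b\rangle|\le\|\sqrt{w'}-\sqrt w\|(\|b\|_{w'}+\|b\|_w)$. Thus
$$|e|\le\sqrt2\,s\bar s\,(7\nu+\bar sT)\le\sqrt2\,\nu(7s\bar s+\bar s^2)\le\tfrac\lambda2(s^2+\bar s^2).$$

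*The gap.* The definition of $c_t$ gives
$$\sum_j\omega_jV(p,z_{t-2^j})=V(p,c_t)+\sum_j\omega_jV(c_t,z_{t-2^j}).$$
Divide the inequality of round $t$ by $\lambda_t$, use this identity and add over $t$. The terms with delay $2^j$ telescope to at most $\omega_j2^jV(p,z_0)\le1+\ln m$. Hence
$$\sum_t\frac{\langle\widehat Jy_t,y_t-p\rangle}{\lambda_t}+\sum_t\Big[\frac{s_t^2+\bar s_t^2}2+\sum_j\omega_jV(c_t,z_{t-2^j})\Big]\le\Omega.\tag{7}$$
If $p$ is a saddle point of the game, the first sum is nonnegative. So the second sum is at most $\Omega$, and at most $2\Omega r$ rounds have $s_t^2=1/r$. At least $14\Omega r$ rounds therefore have $\lambda_t=14\nu$, whence $\sum1/\lambda_t\ge\Omega/\eta$. By (2) and (7), the gap is at most $\eta$.

*The number of updates.* For a sequence $b_1,\dots,b_Q$ in $\mathbb R^m$, use the norm $\|b\|_*^2=\sum_i\max_t(b_t)_i^2$. Put $\alpha_t=\sqrt{w_{z_t}}$ and $\bar\alpha_t=\sqrt{w_{c_t}}$. From (5) and the bound on the second sum in (7),
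$$\sum_{t=1}^Q\|\alpha_t-\bar\alpha_t\|^2\le4\Omega,\qquad\sum_{t=1}^Q\|\alpha_t-\alpha_{t-2^j}\|^2\le12\cdot2^j\Omega .$$
Let $\alpha^j_t=2^{-j}\sum_{0\le l<2^j}\alpha_{t-l}$. Then
$$\alpha^j_t-\alpha^{j+1}_t=2^{-j-1}\sum_{0\le l<2^j}(\alpha_{t-l}-\alpha_{t-l-2^j}),$$
and the terms with $t-l\le0$ vanish. The Cauchy–Schwarz inequality in each coordinate gives $\|\alpha^j-\alpha^{j+1}\|_*^2\le3\Omega$. Since $\|\alpha_t\|=1$, it also gives $\|\alpha^h\|_*^2\le2^{-h}(2^h+Q)\le2$. Consequently
$$\|\bar\alpha\|_*\le2\sqrt\Omega+h\sqrt{3\Omega}+\sqrt2 .$$
Thus the numbers $\mu_i=\max_t(w_{c_t})_i$ have sum $O(h^2\Omega)$. The quantity $\sum_i\mu_i\|E_i\|^2$ is initially $O(h^2\Omega T^2)$, and every update decreases it by more than $\nu^2$. There are $O(h^2\Omega r)$ updates, which proves the lemma. $\square$

**Theorem 5.2.** *Let $K=\mathbb R^m_+$, $m\ge2$, with the canonical basis as $C$. Assume* H1 *and* H2*, with $L\ge1$ known. For fixed $\beta$ and $\sigma$, Algorithm 1 can be implemented with*
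$$O\big(m+m^{2/5}(\log m)^4N\big)$$
*products.*

**Proof.** Take $T=m^{3/5}\eta$. Keep a reference point $\bar x$, initially $x^0$, and its Jacobian. Whenever $L\|x^k-\bar x\|>T$, replace $\bar x$ by $x^k$. These Jacobians cost at most $m(1+L\Gamma/T)=O(m+m^{2/5}N)$ products.

At each iterate run Algorithm 3 from $B=JF(\bar x)$. Here $r=m^{2/5}$, $h=O(\log m)$ and $\Omega=O(\log^2m)$. Lemma 5.1 and Proposition 2.1 complete the proof. $\square$

## 6. A family of hard problems

We now turn to lower bounds. Auxiliary symbols of Sections 3–5 are reused with new meanings, and all implied constants are absolute.

Let $|\cdot|_X$ be a norm on $\mathbb R^d$ with the following properties.

**X1.** $\|y\|\le|y|_X\le\Lambda\|y\|$ for all $y$.

**X2.** Every subspace of dimension at least $d/2$ contains a $y$ with $\|y\|=1$ and $|y|_X\le2$.

Take $K=\{(y_0,y):y_0\ge|y|_X\}$, and let $C$ consist of the vectors $(1,\zeta)$ with $\zeta$ in the dual unit ball. Then $\varphi(y_0,y)=y_0+|y|_X$. For $F=(g,H)$, the relation $F(x')\preccurlyeq_KF(x)$ means
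$$|H(x')-H(x)|_X\le g(x)-g(x').\tag{8}$$

Two norms will be used. The Euclidean norm has $\Lambda=1$ and gives the *Lorentz cone*. The norm $\sqrt d\,\|\cdot\|_\infty$ has $\Lambda=\sqrt d$ and gives the componentwise order for the $2d$ objectives $g\pm\sqrt d\,H_i$. It satisfies X2, because an extreme point of the intersection of $[-1,1]^d$ with a subspace of dimension at least $d/2$ has at least $d/2$ coordinates equal to $\pm1$.

Put
$$q=\big\lfloor\sqrt{d/(8\Lambda)}\big\rfloor,\qquad\ell=\lceil q\Lambda\rceil,$$
and suppose $q\ge3$. Then $4q\ell\le d$.

The idea is to let $-g$ act as a clock. As it advances, $H$ receives small displacements, which (8) forces the method to cancel. Each cancellation requires solving a linear system that takes $q$ gradients to discover. After $\ell$ systems, a fixed fraction of $\mathbb R^d$ has been used. We then switch those systems off, without creating critical points that the method can reach, and start again.

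The first lemma provides a clock that cannot be advanced quickly, and a coarser copy with small curvature. Fix an integer $D\ge4096$ and put $\kappa=1/(4\sqrt{\log_2D})$.

**Lemma 6.1.** *There are differentiable $1$-Lipschitz functions $\tau,\tilde\tau:\mathbb R^D\to\mathbb R$, whose gradients have Lipschitz constants $O(\log D)$ and $O(\ell^{-1}\log D)$ respectively, such that:*

(i) *$5<\tau(0)<6$ and $|\tilde\tau-\tau|\le2\ell$.*

(ii) *If $\xi_i=0$ and $i>\tau(\xi)-3$, then $\partial_i\tau(\xi)=\partial_i\tilde\tau(\xi)=0$.*

(iii) *If $3\le a\le D$ and $\xi_i=0$ for all $i>a-3$, then $\tau(\xi)<a+3$.*

(iv) *If $\tau(\xi)\le D$ and $\xi_i=0$ for all $i>\tau(\xi)-3$, then $\|\nabla\tau(\xi)\|\ge\kappa$.*

**Proof.** With $(\cdot)_+$ denoting the componentwise positive part, set
$$r_j=\|(\xi_j+4,\xi_{j+1},\dots,\xi_D)_+\|,\qquad\tilde r_j=\|(\xi_j,\dots,\xi_D)_+\|,$$
$$n_j=\sqrt{1+r_j^2},\qquad f_j=j+n_j,\qquad\tilde f_j=j+\sqrt{\ell^2+\tilde r_j^2}.$$
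The functions $f_j,\tilde f_j$ are $1$-Lipschitz. Their gradients are nonnegative vectors, with Lipschitz constants $1$ and $1/\ell$. For $p=1+1/\ln D$ define
$$M_s(f)=\min\Big\{\langle\pi,f\rangle+\tfrac s2\|\pi\|_p^2:\ \pi\ge0,\ \sum\pi_j=1\Big\},\qquad\tau=M_1(f),\qquad\tilde\tau=M_\ell(\tilde f).$$

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [2], and $\|\cdot\|_1\le e\|\cdot\|_p$. Thus the minimizer $\pi=\nabla M_s(f)$ is $(e^2\ln D/s)$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. This gives the smoothness assertions.

Clearly $\min f\le M_s(f)\le\min f+s/2$. The partial derivatives of $\frac12\|\pi\|_p^2$ lie in $[0,1]$ on the simplex. By the optimality conditions for $\tau$,
$$\pi_j>0\quad\Longrightarrow\quad\tau-\tfrac12\le f_j\le\tau+1.\tag{9}$$

Item (i) follows from $f_j(0)=j+\sqrt{17}$ and $-5\le\tilde f_j-f_j\le\ell$. In (ii), the only function among the $f_j,\tilde f_j$ with nonzero $i$th derivative is $f_i$. As $f_i\ge i+\sqrt{17}>\tau+1$, we have $\pi_i=0$. For (iii), take $j=\lfloor a\rfloor-2$, so that $\tau\le j+\sqrt{17}+\frac12$.

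For (iv), consider the indices with $\pi_j>0$. They satisfy $2\le n_j\le D$: use (9), and use $\xi_j=0$ when $j>\tau-3$. In particular $\|\nabla f_j\|^2=1-n_j^{-2}\ge\frac12$.

By (9), at most $16$ of them have $n_j<16$. Put each of these in a class of its own. Group the others according to the dyadic interval $[2^s,2^{s+1})$ containing $n_j$. There are at most $2\log_2D$ classes. If $i<j$ belong to one class, then $\tilde r_j\ge n_j-5\ge n_j/2$, so
$$\langle\nabla f_i,\nabla f_j\rangle\ge\frac{\tilde r_j^2}{n_in_j}\ge\frac18.$$
All other inner products are nonnegative. Hence $\|\nabla\tau\|^2$ is at least one eighth of the sum of the squared $\pi$-masses of the classes. This is at least $\kappa^2$. $\square$

Next come the linear systems. Define $A:\mathbb R^q\to\mathbb R^q$ by
$$(Az)_1=\sqrt q\,z_1,\qquad(Az)_i=q(z_i-z_{i-1})\quad(i\ge2).$$
Then $\|A\|\le2q$, and the unit vector $z^*=q^{-1/2}(1,\dots,1)$ satisfies $Az^*=e_1$. Since $z_i=(Az)_1/\sqrt q+\sum_{2\le l\le i}(Az)_l/q$, we have
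$$|z_i|\le\sqrt{2/q}\,\|Az\|,\qquad\|z\|\le\sqrt2\,\|Az\|.\tag{10}$$

Put $\delta=\kappa/64$ and $I=2+\lceil\delta^{-1}\ln(15\ell/\delta)\rceil$, and define
$$a_0=0,\qquad a_1=1,\qquad a_i=(1-\delta)^{i-2}\ \ (2\le i\le I),\qquad a_{I+1}=0.$$
Starting at $6$, divide the real line into consecutive intervals called *stages*. Each stage consists of $I+1$ consecutive *slots* $[s_i,s_i+8\ell)$, $i=0,\dots,I$. We use the first
$$S=\Big\lfloor\frac{D-6}{8\ell(I+1)}\Big\rfloor$$
stages, which end at some $\tau_{\rm end}\le D$. A point belongs to a slot or stage if its value of $\tau$ does.

Each stage has the following data, in which we omit the index of the stage:

- a variable $z=(z^1,\dots,z^\ell)\in(\mathbb R^q)^\ell$, whose blocks are called *chains*;
- vectors $u^j_i\in\mathbb R^d$, for $j\le\ell$ and $i\le q$, which are either orthonormal with $|u_i^j|_X\le2$, or all zero, in which case the stage is *void*;
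- *centers* $\bar z_0,\dots,\bar z_I\in(\mathbb R^q)^\ell$.

Fix a nondecreasing $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Fix a smooth nondecreasing $\varrho$ with $\varrho(s)=s$ for $s\le1$ and $\varrho(s)=2$ for $s\ge3$. Let
$$\rho(z)=30\ell\,\varrho\Big(\frac{\|z\|}{30\ell}\Big)\frac z{\|z\|},\qquad\rho(0)=0.$$
This map is the identity on the ball of radius $30\ell$, and has norm at least $30\ell$ outside it. For each stage put
$$G(z)=\sum_{j,i}\big(A\rho(z)^j\big)_i\,u_i^j,\qquad b(s)=10\sum_{j=1}^\ell\psi(s-c_j)\,u_1^j,\qquad\psi_i(s)=\psi\Big(\frac{s-s_i}\ell-3\Big),$$
where $c_j=s_1+8j-5$. Finally, define
$$g=-\chi(\tau),\qquad H=\sum_{\text{stages}}\Big[\sum_{i=0}^I(a_{i+1}-a_i)\,\psi_i(\tilde\tau)\big(G(z)-G(\bar z_i)\big)-b(\tau)\Big].\tag{11}$$
Here $\chi(s)=s$ for $s\le D$, and $\chi(s)=D+1-e^{D-s}$ for $s\ge D$.

By Lemma 6.1(i), at a point of slot $i$ the factors $\psi_{i'}(\tilde\tau)$ of earlier slots are locally $1$, and those of later slots are locally $0$. Thus, on and near that slot,
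$$H=\big(a_i+(a_{i+1}-a_i)\psi_i(\tilde\tau)\big)\big(G(z)-G(\bar z_i)\big)-b(\tau)+\text{constant}.\tag{12}$$
Only the variables $z$ of its own stage appear, and $b$ varies only in slot $1$.

To obtain a map $F=(g,H)$ on $\mathbb R^n$, assign to each coordinate of $\xi$ and of the variables $z$ a vector of $\mathbb R^n$, called its *axis*. The axes are orthonormal, and the value of a coordinate at $x$ is the inner product of $x$ with its axis.

**Lemma 6.2.** *For every choice of the data and axes, $F$ satisfies* H1 *with $L_0=O(\log D)$, and* H2 *at $x^0=0$ with $\Delta_0=D$.*

**Proof.** Measure values in $|\cdot|_X$. Since $q\Lambda\le\ell$, we have $|G|_X\le120\ell^2$, and the first and second derivatives of $G$ are $O(\ell)$ and $O(1)$.

Regard the terms of (11) that contain $G$ as a function of $\tilde\tau$ and the variables $z$. Near any value of $\tilde\tau$, their sum is a constant plus at most one product of the form shown in (12). So its first derivatives are $O(\ell)$ and its second derivatives are $O(1)$. By Lemma 6.1, substituting $\tilde\tau(\xi)$ gives a map with an $O(\log D)$-Lipschitz derivative.

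At most one summand of all the functions $b$ varies at a time, so the first two derivatives of their sum are $O(1)$. The same holds for $\chi$. This proves H1. Finally, $\varphi(F(x)-F(0))\ge g(x)-g(0)\ge-D$. $\square$

## 7. Lower bounds for $K$-descent methods

**Definition 7.1.** A *deterministic $K$-descent method* starts at $x^0=0$ and makes a sequence of requests, each determined by the previous answers. There are three kinds.

1. *Evaluation:* obtain $F(y)$ and $JF(y)v$, for any $y,v\in\mathbb R^n$.
2. *Gradient:* obtain $JF(x)^tw$, for any $w\in\mathbb R^m$ and any iterate $x$ reached so far.
3. *Move:* propose $x'\in\mathbb R^n$. It becomes the next iterate if $F(x')\preccurlyeq_KF(x)$, where $x$ is the current one. Otherwise it is refused.

This includes deterministic first-order implementations of the generic descent scheme [8, Algorithm 1], and in particular the methods of Theorems 4.2 and 5.2.

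Given such a method, we choose the data of (11) while it runs. We continue for $M$ requests, or until an iterate has $\tau\ge\tau_{\rm end}$. Assume $n\ge2M+D+Sq\ell$.

A gradient request, with weight $w=(w_0,\zeta)$, is *charged* to the stage of the current iterate, if there is one. To *fix* an axis is to choose it orthogonal to all axes fixed earlier and to all vectors of $\mathbb R^n$ submitted so far. To *fix* $u_i^j$ is to choose it by X2, orthogonal to the vectors already fixed in its stage and to every $\zeta$ charged to that stage so far, including a pending one.

At $x^0$, and upon arrival at each new iterate, we apply these rules.

**R1.** Fix the axes of all $\xi_i$ with $i\le\tau-3$.

**R2.** At the first iterate in slot $i$, let $\bar z_i$ be its value of $z$.

**R3.** At the first iterate with $\tau\ge c_j-3$, *open* chain $j$ by fixing $u_1^j$. At the first with $\tau\ge c_j+1$, *close* it by fixing all its remaining vectors and axes.

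Two further rules concern gradient requests.

**R4.** Before answering, if a chain $j$ is open and has an unfixed axis, fix the first one, say that of $z^j_i$. If $i<q$, fix $u^j_{i+1}$ as well.

**R5.** After answering the $q\ell$th request charged to a stage, declare the stage void if the current iterate is in slot $0$. Otherwise fix all its remaining vectors and axes.

Data already fixed are never changed, and R3 and R4 are skipped in void stages. When the process ends, the remaining axes and vectors are fixed in the same way, and the remaining centers are set to zero. By R5, each $u_i^j$ is subject to at most $2q\ell\le d/2$ linear conditions, so X2 applies.

**Lemma 7.2.** *Every answer is determined by the data fixed when it is given, and so is correct for the final $F$. Each move increases $\tau$ by an amount in $[0,3)$.*

**Proof.** Let $a$ be the current value of $\tau$. Every submitted vector is orthogonal to all axes that are still unfixed. Evaluations and moves therefore depend only on the restriction of (11) to the subspace where the unfixed coordinates vanish.

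On this subspace $\tau<a+3$, by R1 and Lemma 6.1(iii), and so $\tilde\tau<a+3\ell$. Thus $\psi_i(\tilde\tau)=0$ unless $\bar z_i$ has been chosen. In a nonvoid stage, $\psi(\tau-c_j)=0$ unless chain $j$ has been opened. The coordinate $z^j_i$ contributes to $G$ only along $u^j_i$ and $u^j_{i+1}$, which are fixed no later than its axis. Since $\rho$ is radial, the restriction is determined. Also, (8) implies that a granted move does not decrease $\tau$.

Now consider a gradient request at an iterate. Its $\xi$-part is a combination of $\nabla\tau$ and $\nabla\tilde\tau$ with known coefficients. By Lemma 6.1(ii), it vanishes in the unfixed coordinates.

By (12), its $z$-part involves one stage. If that stage is finished, or R5 has been applied to it, everything needed is known. Otherwise the request is charged to that stage. The $z$-part is then a known multiple of $J\rho(z)^t$ applied to the blocks $A^t\omega^j$, where $\omega^j_i=\langle\zeta,u^j_i\rangle$.

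All the $\omega^j_i$ are known, since vectors fixed from now on are orthogonal to $\zeta$. This is also consistent with the stage becoming void later, because in slot $0$ they all vanish. If the axis of $z_i^j$ is still unfixed after R4, then none of $u_i^j,\dots,u_q^j$ was fixed before this request. Hence $(A^t\omega^j)_i=0$. Finally, $J\rho(z)$ is a combination of the identity and $zz^t$, so it preserves these zeros. $\square$

**Lemma 7.3.** *Every iterate with $\tau<\tau_{\rm end}$ satisfies $\theta\ge\kappa/21$.*

**Proof.** By R1, Lemma 6.1(iv) applies at every such iterate. Let $e=\nabla\tau/\|\nabla\tau\|$. The derivative of $g$ along $e$ is at most $-\kappa$.

If $\tau<6$, or in a void stage, $H$ is locally constant. In slot $0$ we have $z=\bar z_0=0$. In these cases the derivative of $H$ along $e$ is zero.

In a slot $i\ge2$, formula (12) bounds the $X$-norm of this derivative by
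$$\frac2\ell\,(a_i-a_{i+1})\,|G(z)-G(\bar z_i)|_X.\tag{13}$$
If $i<I$, compare the iterate with the first one of its slot. By (8), (12) and R2,
$$a_{i+1}|G(z)-G(\bar z_i)|_X\le8\ell,$$
so (13) is at most $16\delta/(1-\delta)\le32\delta$. If $i=I$, it is at most $480\ell a_I\le32\delta$. Since $32\delta=\kappa/2$, formula (1) gives $\theta\ge\kappa/2$ in all the cases so far.

It remains to consider slot $1$ of a nonvoid stage, where $H=G(z)-b(\tau)+\text{constant}$. The first iterate of this slot has $z=0$ and $\tau<c_1$, hence $G=b=0$. By (8), every iterate of the slot satisfies $\|G(z)\|\le8\ell+10\sqrt\ell\le18\ell$. Then (10) gives $\|\rho(z)\|<30\ell$, so $\rho$ is the identity near $z$.

Take the direction whose $\xi$-part is $e$ and whose $j$th chain is $10\psi'(\tau-c_j)\|\nabla\tau\|z^*$. At most one chain is nonzero, so its norm is less than $21$. As $Az^*=e_1$, the derivative of $H$ in this direction vanishes. Now (1) gives $\theta\ge\kappa/21$. $\square$

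**Lemma 7.4.** *At least $q\ell$ gradient requests are charged to every stage that the iterates cross.*

**Proof.** Suppose fewer are charged, so that R5 is never applied to the stage. Let $x'$ and $x''$ be the iterates at which chain $j$ is opened and closed. By Lemma 7.2, their clock values satisfy
$$c_j-3\le\tau'<c_j,\qquad c_j+1\le\tau''<c_j+4.$$
Both lie in slot $1$, and $b(\tau'')-b(\tau')=10u^j_1$. By (8), $\|H(x'')-H(x')\|<7$. Projecting onto the span of $u^j_1,\dots,u^j_q$ gives
$$\big\|A\big(\rho(z'')^j-\rho(z')^j-10z^*\big)\big\|<7.$$

If fewer than $q$ gradients were requested while the chain was open, the axis of $z_q^j$ was still unfixed when $x''$ was proposed. The last coordinate of the vector in parentheses is then $-10/\sqrt q$. By (10), the left side is at least $10/\sqrt2>7$, which is impossible.

So each of the $\ell$ chains accounts for $q$ requests. They are open during disjoint periods, and we reach a contradiction. $\square$

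**Theorem 7.5.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, and consider either of two cases:*

(a) *$K$ is the Lorentz cone of $\mathbb R^m$, $C=\{(1,\zeta):\|\zeta\|\le1\}$ and $\alpha=1/2$;*

(b) *$K=\mathbb R^m_+$, $C$ is the canonical basis and $\alpha=1/4$.*

*Let $L,\Delta,\varepsilon>0$ satisfy $N=L\Delta/\varepsilon^2\ge m$, let $M$ be a positive integer, and let $n\ge2M+mN$. For every deterministic $K$-descent method there is $F:\mathbb R^n\to\mathbb R^m$ satisfying* H1 *and* H2 *such that, if the method reaches an $\varepsilon$-critical iterate within $M$ requests, it has by then requested at least*
$$\frac{c\,m^\alpha N}{(\log N)^4}$$
*gradients.*

**Proof.** In case (a) take $d=m-1$ and $\Lambda=1$. In case (b) take $d=\lfloor m/2\rfloor$, $\Lambda=\sqrt d$ and the objectives $g\pm\sqrt d\,H_i$, together with $g$ if $m$ is odd. Each request about these objectives is answered by one request of the same kind about $(g,H)$. In both cases $q$ has order $m^\alpha$ and $\ell\le m^{3/4}$.

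Put $\varepsilon_0=\kappa/22$. By Lemma 6.2, $L_0\Delta_0/\varepsilon_0^2=O(D\log^2D)$. Choose $D=\lfloor c_0N/\log^2N\rfloor$, with $c_0$ so small that this quantity is at most $N$. Then $I=O(\log^{3/2}N)$.

Since $\ell\le N^{3/4}$, for $m_0$ large we have $q\ge3$, $D\ge4096$ and $S\ge D/(16\ell(I+1))$. Also $D+Sq\ell\le mN$, so there is room for all the axes.

By Lemma 7.3, an $\varepsilon_0$-critical iterate can occur only after all $S$ stages have been crossed. By Lemma 7.4, this takes at least
$$Sq\ell\ge\frac{Dq}{16(I+1)}\ge\frac{c\,m^\alpha N}{(\log N)^4}$$
gradient requests.

Finally, replace $F(x)$ by
$$\frac{\varepsilon^2L_0}{\varepsilon_0^2L}\,F\Big(\frac{\varepsilon_0L}{\varepsilon L_0}\,x\Big).$$
This map satisfies H1 and H2 with constants $L$ and $\Delta$, and its $\varepsilon$-critical points correspond to the $\varepsilon_0$-critical points of $F$. The scaling is fixed in advance, so a method for the rescaled map defines one for $F$, to which the above applies. $\square$

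When $m\le N\le m^a$ for a fixed $a$, and $n$ is large, Theorems 4.2 and 7.5 determine the deterministic complexity for the Lorentz cone as $\sqrt m\,N$, up to powers of $\log m$. In the same range, Theorem 5.2 shows that the orthant is cheaper by a factor of at least $m^{1/10}$, again up to logarithms.

## 8. Final remarks

For any ordering cone, descent can be maintained at an amortized cost of $O(\sqrt m)$ products per iteration, measured against the standard iteration bound. For deterministic methods and the Lorentz cone, the exponent cannot be lowered.

Our upper bounds concern derivative evaluations. The algorithms store an $m\times n$ matrix and solve auxiliary convex–concave problems exactly, and Lemma 3.1 calls for a preliminary computation on $C$. The saving is therefore relevant when $F$ is expensive compared with this linear algebra. Our directions need not be scalarization compatible, so we do not claim the full convergence result [8, Theorem 6.3] for them.

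The lower bound does not cover randomized methods, or methods that take gradients at points outside a $K$-nonincreasing sequence. We leave open whether randomization helps, and which exponent between $1/4$ and $2/5$ is the right one for the orthant.
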